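# Graph-accelerated Markov Chain Monte Carlo Needs Deconvolved Samples, Not Exact Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph-accelerated Markov chain Monte Carlo jumps between the Voronoi cells of $m$ approximate posterior samples. One would expect exact posterior samples to be its ideal input. In this article, we ask which approximate sampler the method actually needs in high dimension $p$. For a sub-Gaussian product target, a mean-field sampler and at most exponentially many samples, we give a complete answer. The jumps can escape exponential rejection if and only if the sampler is a Gaussian deconvolution of the target, up to an exponential tilt, and $m$ grows at the matching rate. Exact samples never qualify. For a standard Gaussian target, we find their best rejection exponent over all graphs, and show that $p^{\{1/8+o(1)\}p}$ of them are necessary and sufficient for an inverse-polynomial jump rate. Reducing the sampler's variance to $1-m^{-2/p}$ instead gives a rate of order at least $1/\log m$ in every dimension. We also prove a non-asymptotic obstruction that holds for every target density and covers differential evolution and kernel density proposals.

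*Keywords:* Acceptance Rate, Deconvolution, Rate–Distortion Theory, Sharp Young Inequality, Voronoi Cell.

## 1 Introduction

Stored points in the parameter space offer a way to make large Markov chain moves. Smart darting translates the state from one stored mode to another (Andricioaei et al., 2001), and the Warp-U sampler moves between the components of a fitted mixture (Ding et al., 2024). Differential evolution adds the difference of two other samples (ter Braak, 2006). Duan and Bhattacharya (2024) proposed a general scheme for using the output of any approximate sampler. The state is projected to its nearest approximate sample, a random walk on a graph selects another sample, and a proposal is drawn in the Voronoi cell of that sample. They study how to choose the graph and the proposal, with the approximate sampler taken as given.

Several limitations of related methods are known. Carpenter (2017) argued informally that combinations of posterior samples miss the typical set, and Huijser et al. (2015) analyzed the failure of one ensemble move in high dimension. Brown and Jones (2022) turn small acceptance probabilities into lower bounds on convergence. Pozza and Zanella (2024) bound the gain from multiple proposals, with explicit rates for Gaussian random walks on strongly log-concave targets. These results do not say how the stored points ought to be distributed.

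In parallel, nearest neighbors in random point sets have been studied in data compression. The joint law of a source vector and its matching codeword is described by an exponential tilt (Zamir and Rose, 2001; Dembo and Kontoyiannis, 2002; Kontoyiannis and Zamir, 2006), and we borrow this tilt in our proofs. It is classical that a good Gaussian codebook has smaller variance than its source (Berger, 1971). Pronzato and Zhigljavsky (2026) obtain the corresponding shrinkage for spherically symmetric targets. In that literature, a mismatched codebook merely has a somewhat larger quantization error.

Our goal is to determine which approximate samplers allow graph jumps to be accepted. To our knowledge, this question has not been considered. We show that a mismatch here costs an exponential factor, which no choice of graph can repair, and that the posterior is always mismatched to itself. Theorem 1 gives an obstruction for arbitrary targets, and Theorem 2 gives a guarantee for deconvolved samples. Theorem 3, the main result, is the necessary and sufficient condition for product targets. Theorem 4 gives the sharp cost of using exact Gaussian samples.

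## 2 Method

Let $\Pi$ be the posterior density on $\mathbb R^p$. The nodes $\beta^1,\ldots,\beta^m$, with $m\ge2$, are independent draws from a density $q$, the approximate sampler. The samples are *exact* if $q=\Pi$. We use the same symbol for a density and its distribution. We write $\phi_D$ for the density of $\mathrm N(0,DI)$ and $\mathbb B(x,r)$ for a closed Euclidean ball.

### 2.1 Graph Jumps and the Jump Rate

Let $\mathbb N(\theta)=\arg\min_j\|\theta-\beta^j\|$ and $V_j=\{\theta:\mathbb N(\theta)=j\}$. Following Duan and Bhattacharya (2024), a *graph jump* $\mathcal Q$ updates $\theta$ in four steps.

1. Set $j=\mathbb N(\theta)$.
2. Draw $i$ with probability $P_{ji}$.
3. Draw $u$ from a relaxation distribution $F(\cdot\mid\theta,i,\beta)$, and propose $\theta^*=\beta^i+u$.
4. Reject if $\theta^*\notin V_i$. Otherwise accept with a probability that makes $\mathcal Q$ reversible with respect to $\Pi$.

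The stochastic matrix $P$ may be any measurable function of the nodes. This includes the spanning tree walk and the optimized walks of Duan and Bhattacharya (2024). In our positive results, step 4 uses the Metropolis–Hastings probability.

We say that a *jump* occurs when a proposal with $i\ne j$ is accepted. The *jump rate* is
$$J=\int\Pi(\theta)\,\mathcal Q\big(\theta,\mathbb R^p\setminus V_{\mathbb N(\theta)}\big)\,d\theta,$$
and $\mathbb EJ$ is its expectation over the nodes.

A small jump rate rules out any benefit from the graph. Consider the accelerated chain $w\mathcal Q+(1-w)\mathcal K$, where the baseline kernel $\mathcal K$ preserves $\Pi$. If the initial density is at most $C\Pi$, then the probability of even one jump in $n$ iterations is at most $CnwJ$.

### 2.2 Relaxation Distributions

We call a graph jump *$M$-oblivious*, for $M\ge1$, if there is a Markov kernel $\nu$, fixed before the nodes are drawn, such that
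$$F(du\mid\theta,i,\beta)\le M\,\nu(du\mid\theta,\beta^j)\qquad\text{for } j=\mathbb N(\theta)\text{ and all } i\ne j.\tag{1}$$
The offset $u$ may thus depend arbitrarily on the target, the current state and the current node. Its dependence on the other nodes is limited by $M$.

Any fixed Gaussian or uniform relaxation centered at $\beta^i$ has $M=1$. So does the *translation* $u=\theta-\beta^j$, as used in smart darting.

For high dimension, Duan and Bhattacharya (2024) propose the *segment relaxation*. Write $\theta=\beta^j+\xi v$ with $\|v\|=1$. Given a truncation $l>0$, draw $\theta^*=\beta^i+\xi^*v$ uniformly from $\{\beta^i+tv:|t|\le l\}\cap V_i$, and let $\ell_i$ be the length of this segment.

If the nodes are at least $\Delta$ apart, then $\ell_i\ge\min(2l,\Delta)$. Hence (1) holds with $M=\max(1,2l/\Delta)$, taking $\xi^*$ uniform on $(-l,l)$ under $\nu$. Our upper bounds apply to the kernel that stays put whenever this separation fails. They therefore hold for the segment relaxation after adding the probability that two nodes are closer than $\Delta$. With $\Delta=1/2$, that term is negligible in Theorems 3 and 4, as their proofs verify.

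*Remark 1.* In the coordinates $(\xi,v)$, Lebesgue measure carries the factor $|\xi|^{p-1}$, familiar from adaptive direction sampling (Roberts and Gilks, 1994). The Metropolis–Hastings probability for the segment relaxation is therefore
$$\min\left\{1,\frac{\Pi(\theta^*)P_{ij}\,\ell_j^{-1}|\xi^*|^{p-1}}{\Pi(\theta)P_{ji}\,\ell_i^{-1}|\xi|^{p-1}}\right\}1(|\xi|\le l).\tag{2}$$
Equation (4) of Duan and Bhattacharya (2024) omits the powers of $\xi$ and $\xi^*$. Within distance $l$ of the nodes, it balances $\Pi(\theta)\|\theta-\beta^{\mathbb N(\theta)}\|^{1-p}$ instead of $\Pi(\theta)$. Their acceptance bound, and the accompanying suggestion $m=O(p)$, concern that ratio. We consider only kernels that preserve $\Pi$.

An informal example indicates what to expect. Take $\Pi=\phi_1$, $q=\phi_{\sigma_0^2}$ and $m=e^{Rp}$. The node nearest to $\theta$ behaves like a draw from the density proportional to $q(y)\phi_D(\theta-y)$, for a value $D$ determined by $R$. Given that this node is at $y$, the offset $\theta-y$ has mean proportional to $(1-\sigma_0^2-D)y$. Unless $\sigma_0^2+D=1$, each cell holds its posterior mass in its own direction from the node, and an offset suitable for one cell is unsuitable for the others.

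## 3 Theoretical Results

### 3.1 An Obstruction for Arbitrary Targets

We begin with a bound that needs no independence between coordinates and no smoothness.

**Theorem 1.** *Consider any densities $\Pi$ and $q$, and any $M$-oblivious graph jump started from $\theta\sim\Pi$.*

*(i) For every real $t$, with probability taken also over the nodes,*
$$\mathrm{pr}\{\text{a jump occurs and } q(\beta^i)\le e^t\,\Pi(\theta^*)\}\le m^2M^{2/3}e^{t/3}(3/4)^{p/2}.$$

*(ii) If $q=\Pi$ is a mixture of log-concave densities $\Pi_1,\ldots,\Pi_K$, then*
$$\mathbb EJ\le C_\Pi\, m^2(KM)^{1/2}(27/32)^{p/4},\qquad C_\Pi=\frac{\max_k\|\Pi_k\|_{4/3}}{\min_k\|\Pi_k\|_{4/3}}.$$

When $m$ and $M$ are subexponential, part (i) says that jumps require $q(\beta^i)>e^{0.4p}\Pi(\theta^*)$, outside an exponentially rare event. The sampler must be much more concentrated than the posterior. In part (ii), $C_\Pi=1$ for every log-concave target, and for every Gaussian mixture whose covariances have equal determinants.

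*Remark 2.* The proof uses only (1) and the invariance of $\Pi$. It allows any rule for choosing the pair $i\ne j$ from the state and the nodes, and it does not use the rejection of $\theta^*\notin V_i$. The same bounds thus hold for kernel density proposals with a fixed kernel, for the differential evolution move $\theta+\beta^i-\beta^j$, and for versions of that move which search over all pairs.

### 3.2 Jump Rate under Deconvolved Samples

We next consider samplers that recover the posterior after Gaussian noise is added.

**Theorem 2.** *Suppose $\Pi=q*\phi_D$. For independent $Y\sim q$ and $U\sim\phi_D$, put*
$$\eta=\mathrm{pr}\{4m\le\phi_D(U)/\Pi(Y+U)\le4em\}.$$
*The translation with $P_{ji}=1/m$ satisfies*
$$\mathbb EJ\ge\frac{\eta}{64e}\Big(\eta-\frac1{2m}\Big).$$
*In particular, there are absolute constants $c>0$ and $m_0$ such that, for all $p\ge1$ and $m\ge m_0$, the choice $\Pi=\mathrm N(0,I)$ and $q=\mathrm N\{0,(1-m^{-2/p})I\}$ gives $\mathbb EJ\ge c/\log m$.*

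The mean of $\log\{\phi_D(U)/\Pi(Y+U)\}$ is the mutual information between $Y$ and $Y+U$, so the theorem suggests matching $\log m$ to it. In the Gaussian case, the mean squared distance between two nodes is $2p(1-m^{-2/p})$. This is about $4\log m$ for subexponential $m$, and of order $p$ for exponential $m$.

### 3.3 Characterization of the Approximate Samplers

We now show that deconvolution is also necessary, in the product setting customary in scaling theory (Roberts et al., 1997). We assume:

(A1) $\Pi=f^{\otimes p}$ and $q=g^{\otimes p}$, where $f$ and $g$ are densities on $\mathbb R$, $\int e^{c_0x^2}f(x)\,dx<\infty$ for some $c_0>0$, and $g$ has finite variance.

(A2) $p^{-1}\log m\to R\in[0,\infty)$ along a sequence $p\to\infty$.

Call $(f,g,R)$ *matched* if there are $a\in\mathbb R$ and $D>0$ such that
$$f(x)\propto e^{ax}(g*\phi_D)(x)\ \text{ a.e.},\qquad R=H(f)-\tfrac12\log(2\pi eD)+\mathrm{KL}(g_a\,\|\,g).\tag{3}$$
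Here $H$ is differential entropy, and $g_a$ is the density proportional to $e^{ay}g(y)$.

**Theorem 3.** *Assume (A1) and (A2).*

*(i) If $(f,g,R)$ is not matched, there is $c=c(f,g,R)>0$ such that every $M$-oblivious graph jump with $\log M=o(p)$ has $\mathbb EJ\le e^{-cp}$ for large $p$. The same holds for the segment relaxation with $\log l=o(p)$.*

*(ii) If $(f,g,R)$ is matched, take $P_{ji}\propto\exp(a\sum_{k=1}^p\beta^i_k)$. Then $\mathbb EJ\ge e^{-o(p)}$, both for the translation and for the segment relaxation with $l=p$.*

The Gaussian noise in (3) is forced by the nearest-node projection, even though the relaxation distribution may have any shape. For $a=0$, condition (3) is the classical equality case of the Shannon lower bound (Berger, 1971): $g$ is the optimal reproduction law at distortion $D$, and $R$ is the value of the rate–distortion function.

*Remark 3.* Exact samples are never matched. The first condition in (3) says that $f=g_a*\mathrm N(aD,D)$. If $g=f$, the cumulant generating function $\mathcal C$ of $f$ would satisfy $\mathcal C''(t)=\mathcal C''(t+a)+D$. Iterating gives $\mathcal C''(0)\ge nD$ for every $n$, which is impossible.

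*Remark 4.* For $f=\mathrm N(0,1)$, the matched samplers are exactly $g=\mathrm N(\mu_0,\sigma_0^2)$ with $0<\sigma_0^2<1$ and $R=\{\mu_0^2\sigma_0^2-\log(1-\sigma_0^2)\}/2$. Any other $R$ gives exponential rejection, so collecting more samples can destroy a working algorithm. Some targets have no matched sampler at all. Examples are $f\propto e^{-x^4}$ and every compactly supported $f$, because a Gaussian convolution cannot have such light tails.

### 3.4 The Required Number of Exact Samples

By Remark 3, exact samples can work only for super-exponential $m$. For the Gaussian target, we find the optimal exponent with its constant.

**Theorem 4.** *Let $q=\Pi=\mathrm N(0,I)$, with $m^{1/p}\to\infty$ and $m\le p^{p/4}$. Fix $\gamma\in(0,1)$. For large $p$, every $M$-oblivious graph jump satisfies*
$$\mathbb EJ\le p^5M^{1/2}\exp\{-(1-\gamma)\,p\,m^{-8/p}/8\},$$
*and so does the segment relaxation with $M=\max(1,4l)$. Conversely, there is a connected graph on which the uniform walk of radius one, with the translation, satisfies*
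$$\mathbb EJ\ge c_\gamma\,p^{-1}\exp\{-(1+\gamma)\,p\,m^{-8/p}/8\}$$
*for some $c_\gamma>0$.*

*Remark 5.* Theorem 3 covers any subsequence on which $m^{1/p}$ is bounded. Hence, for polynomially bounded $M$, the smallest number of exact samples that permits $\mathbb EJ\ge p^{-2}$ satisfies
$$\log m=\frac p8\{\log p-\log\log p+O(1)\}.$$
Theorem 2 achieves a larger jump rate with any polynomial number $m\ge m_0$ of suitably shrunken samples.

## 4 Discussion

In high dimension, closeness to the posterior is the wrong criterion for the nodes of a graph jump. What matters is that the posterior looks the same from different nodes, and for product targets this forces (3). The condition is demanding: a sampler that meets it with $a=0$ yields exact posterior draws once Gaussian noise is added. The results do not affect the usefulness of the method in low dimension.

Our positive results concern the jump rate and do not by themselves bound the mixing time. Our negative results assume independent nodes and condition (1). They leave room for relaxations that adapt strongly to the destination, for example through its gradient, and for proposals that fit a model to all the nodes. It remains open whether the exponential rejection of exact samples at every exponential sample size extends from product targets to all log-concave targets.

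## Appendix A: Proof of Theorems

We use the sharp Young inequality (Beckner, 1975; Brascamp and Lieb, 1976). For $r\in(1,\infty)$ with conjugate exponent $r'$, put $A_r^2=r^{1/r}/(r')^{1/r'}$. If $r,s,k\in(1,\infty)$ and $1/r+1/s=1+1/k$, then on $\mathbb R^p$,
$$\|h_1*h_2\|_k\le(A_rA_sA_{k'})^p\|h_1\|_r\|h_2\|_s.\tag{4}$$
By Hölder's inequality, $\int h_3\,(h_1*h_2)$ is at most the right side times $\|h_3\|_{k'}$.

For $\lambda\ge0$, define
$$z_\lambda(x)=\int e^{-\lambda\|x-y\|^2}q(y)\,dy,\qquad \iota_\lambda(x,y)=-\lambda\|x-y\|^2-\log z_\lambda(x).$$
Define a weight $b_\lambda(y)$ and a probability density $W_{\lambda,y}$ by
$$\Pi(y+u)\,e^{\iota_\lambda(y+u,y)}=b_\lambda(y)\,W_{\lambda,y}(u).\tag{5}$$
Since $\int e^{\iota_\lambda(x,y)}q(y)\,dy=1$, we have $\int b_\lambda q=1$. Thus $0<b_\lambda<\infty$ holds $q$-almost everywhere. Restricting the integral defining $z_\lambda$ to a ball gives
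$$q\{\mathbb B(x,\|x-y\|)\}\le e^{-\iota_\lambda(x,y)}.\tag{6}$$
Finally, the translation has jump rate
$$J=\sum_{j\ne i}\int\min\{\Pi(\beta^j+u)P_{ji},\,\Pi(\beta^i+u)P_{ij}\}\,1(\beta^j+u\in V_j,\ \beta^i+u\in V_i)\,du.\tag{7}$$

### A.1 Proof of Theorem 1

Let $\nu_y=\int\nu(\cdot\mid\theta,y)\Pi(\theta)\,d\theta$, and let $n_y$ be the density of its absolutely continuous part. Fix the nodes and a pair $i\ne j$. Consider the sub-probability law of $\theta^*$ on the event of a jump from $j$ to $i$. It is at most $\Pi$ by invariance, and at most $M\nu_{\beta^j}(\cdot-\beta^i)$ by (1). Its density is therefore at most
$$\min\{\Pi(x),Mn_{\beta^j}(x-\beta^i)\}.$$
We condition on $\beta^j$, write $n=n_{\beta^j}$, and integrate over $\beta^i=y\sim q$.

(i) Where $q(y)\le e^t\Pi(x)$, the inequality $\min(a,b)\le a^{1/3}b^{2/3}$ gives
$$q(y)\min\{\Pi(x),Mn(x-y)\}\le e^{t/3}M^{2/3}\{q(y)\Pi(x)n(x-y)\}^{2/3}.$$
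Apply (4) with $r=s=k'=3/2$. All three norms are at most one, and $A_{3/2}^6=3/4$. Summing over the pairs proves (i).

(ii) Use $\min(a,b)\le(ab)^{1/2}$, and apply (4) with $r=k'=4/3$ and $s=2$. Since $A_2=1$ and $A_{4/3}^8=16/27$, each pair contributes at most
$$M^{1/2}(16/27)^{p/4}\|\Pi\|_{4/3}\|\Pi^{1/2}\|_{4/3}.$$
For a log-concave density $\Pi_k$, the function $t\mapsto t^p\int\Pi_k^t$ is log-concave on $(0,\infty)$ (Fradelizi et al., 2016, Theorem 2.9). Evaluating it at $2/3$, $1$ and $4/3$ yields
$$\|\Pi_k\|_{4/3}\|\Pi_k^{1/2}\|_{4/3}\le(9/8)^{3p/4}.$$
With mixture weights $w_k$, we have $\|\Pi\|_{4/3}\le\max_k\|\Pi_k\|_{4/3}$, $\Pi^{1/2}\le\sum_k(w_k\Pi_k)^{1/2}$ and $\sum_kw_k^{1/2}\le K^{1/2}$. The result follows from $(16/27)(9/8)^3=27/32$. ∎

### A.2 Proof of Theorem 2

We prove a tilted version, which is also needed for Theorem 3. Suppose $\Pi(x)\propto e^{a^{\mathrm T}x}(q*\phi_D)(x)$ with $a\in\mathbb R^p$. Take $\lambda=1/(2D)$ and drop it from the notation. In (5), $b(y)\propto e^{a^{\mathrm T}y}$, and $W_y=W$ is the density of $\mathrm N(Da,DI)$ for every $y$. Let $Y,Y'\sim bq$ and $U\sim W$ be independent.

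**Lemma 1.** *Let $\mathcal G$ be a set of pairs $(y,u)$ on which $0\le\iota(y+u,y)-\log(4m)\le s$ and $b(y)\le B\le m$. Put $\eta=\mathrm{pr}\{(Y,U)\in\mathcal G\}$. Take $P_{ji}=b(\beta^i)/S$, where $S=\sum_kb(\beta^k)$. Then the part of (7) with $(\beta^j,u),(\beta^i,u)\in\mathcal G$ has expectation at least $e^{-s}\eta\{\eta-B/(2m)\}/64$.*

*Proof.* By (5) and exchangeability, the expectation equals
$$m(m-1)\,\mathbb E\Big[S^{-1}e^{-\max\{\iota(Y+U,Y),\,\iota(Y'+U,Y')\}}\,1\{(Y,U),(Y',U)\in\mathcal G,\ Y+U\in V_1,\ Y'+U\in V_2\}\Big],$$
where the first two nodes are now $Y$ and $Y'$, and the others are drawn from $q$.

Both pairs lie in $\mathcal G$ with probability at least $\eta^2$, by conditioning on $U$ and applying Jensen's inequality. In that case the exponential factor is at least $e^{-s}/(4m)$. By (6), each of $\mathbb B(Y+U,\|U\|)$ and $\mathbb B(Y'+U,\|U\|)$ then has $q$-mass at most $1/(4m)$.

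The event that both pairs lie in $\mathcal G$ and $Y'$ lies in the first ball has probability at most $\eta B/(4m)$. The same holds for $Y$ and the second ball. Removing these two events leaves probability at least $\eta^2-\eta B/(2m)$.

Given any remaining $(Y,Y',U)$, the other nodes miss both balls with probability at least $1/2$. On that event the two cell conditions hold, and the conditional mean of $S$ is at most $2B+2(m-2)\le4m$. By Jensen's inequality, $S^{-1}$ times the indicator of that event has mean at least $1/(8m)$. Multiplying the bounds proves the lemma. ∎

The first claim of Theorem 2 is the case $a=0$ and $B=s=1$.

For the second, take $D=m^{-2/p}$, $X=Y+U$ and $Z=D^{-1/2}U$. Then
$$\iota(X,Y)-\log m=\tfrac12(X-Z)^{\mathrm T}(X+Z).$$
The vectors $X\mp Z$ are independent centered Gaussians with covariances $2(1\mp D^{1/2})I$. Hence the right side is a centered normal variable with random variance $(1-D)\chi_p^2$. We have $3/4\le p(1-D)\le2\log m$, and $\mathrm{pr}(1/2\le\chi_p^2/p\le2)$ is bounded below uniformly in $p$. Therefore $\eta\ge c'(\log m)^{-1/2}$, which exceeds $1/m$ for $m\ge m_0$. ∎

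### A.3 Proof of Theorem 3

The next lemma removes both the graph and the relaxation from the problem.

**Lemma 2.** *Fix a finite set $\Lambda\subset[0,\infty)$, a measurable set $T\subseteq\mathbb R^p$ and $L,\tau>0$. Call $\theta$ $\lambda$-regular if its nearest node $y$ satisfies $y\in T$ and $e^{\iota_\lambda(\theta,y)}\ge m/L$. Let $\delta$ be the probability, over the nodes and $\theta\sim\Pi$, that $\theta$ is $\lambda$-regular for no $\lambda\in\Lambda$. Put*
$$\sigma=\sup_{\lambda\in\Lambda}\ \sup_n\ q\Big\{y\in T:\int(nW_{\lambda,y})^{1/2}>\tau\Big\},$$
*where $n$ ranges over sub-probability densities. Then every $M$-oblivious graph jump satisfies*
$$\mathbb EJ\le2\delta+|\Lambda|^2L\,(M^{1/2}\tau+m\sigma).$$

*Proof.* By stationarity, jumps with an irregular endpoint contribute at most $2\delta$. Fix $\lambda,\lambda'\in\Lambda$, and consider jumps from a $\lambda$-regular point of $V_j$ to a $\lambda'$-regular point of $V_i$. Let $\Phi_{ji}$ be the sub-probability law of $\theta^*-\beta^i$ on this event. Write $b_j=b_\lambda(\beta^j)$ and $b_i'=b_{\lambda'}(\beta^i)$.

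By (5), $\Pi(\beta^j+u)\le(L/m)b_jW_{\lambda,\beta^j}(u)$ at the $\lambda$-regular points of $V_j$. Hence (1) gives
$$\Phi_{ji}\le(L/m)\,b_jP_{ji}M\,\nu_{\beta^j},\qquad\text{where now }\ \nu_y=\int\nu(\cdot\mid y+u,y)W_{\lambda,y}(u)\,du.$$
A move from $V_i$ to $V_j$ requires that $j$ be proposed. Reversibility therefore gives
$$\Phi_{ji}(du)\le(L/m)\,b_i'P_{ij}W_{\lambda',\beta^i}(u)\,1(\beta^i\in T)\,du.$$
Let $n_y$ be the density of the absolutely continuous part of $\nu_y$. By the geometric mean of the two bounds, the total mass of $\Phi_{ji}$ is at most
$$\frac LmM^{1/2}\,\frac{b_jP_{ji}+b_i'P_{ij}}2\;a_{ji},\qquad a_{ji}=1(\beta^i\in T)\int(n_{\beta^j}W_{\lambda',\beta^i})^{1/2}.$$
The rows of $P$ sum to one, and $\mathbb Eb_j=\mathbb Eb_i'=1$. So the pairs with $a_{ji}\le\tau$ contribute at most $LM^{1/2}\tau$ in expectation.

The other pairs contribute at most the regular mass of their starting cells, which is at most
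$$\frac Lm\sum_jb_j\,1(a_{ji}>\tau\text{ for some }i\ne j).$$
Given $\beta^j$, the indicator has mean at most $m\sigma$. This sum thus has expectation at most $Lm\sigma$. Summing over $(\lambda,\lambda')$ proves the lemma. ∎

Under (A1), the functions $z_\lambda$, $e^{\iota_\lambda}$, $b_\lambda$ and $W_{\lambda,y}$ factor over coordinates. We use the same symbols for their one-dimensional versions.

**Step 1: choice of $\lambda$.** In one dimension, let $\mathbb E_\mu$ denote expectation for $(X,Y)$ with density $f(x)g(y)e^{\iota_\mu(x,y)}$. Put $\psi_\mu=-\log z_\mu$ and $d(x)=\int(x-y)^2g(y)\,dy$. The function $\mu\mapsto\psi_\mu(x)$ is concave and vanishes at zero. Its derivative is $\mathbb E_\mu\{(X-Y)^2\mid X=x\}$, which lies in $[0,d(x)]$.

By dominated convergence, $\mathbb E_\mu\iota_\lambda$ is continuous in $(\mu,\lambda)$. Moreover, for $0\le t\le\mu$,
$$\mathbb E_\mu\{e^{t(X-Y)^2}\mid X=x\}=e^{\psi_\mu(x)-\psi_{\mu-t}(x)}\le e^{td(x)}.$$
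By (A1), $|\iota_\lambda|$ therefore has a finite exponential moment under $\mathbb E_\mu$ whenever $\mu>0$.

Let $R(\mu)=\mathbb E_\mu\iota_\mu$. This is the average over $x\sim f$ of the divergence of $ge^{\iota_\mu(x,\cdot)}$ from $g$. For $\mu>0$, that divergence has derivative $\mu\operatorname{var}_\mu\{(X-Y)^2\mid X=x\}>0$. It tends to infinity, because the tilted law concentrates on the at most two points of the support of $g$ nearest to $x$, and these have $g$-measure zero. Thus $R(\cdot)$ increases continuously and strictly from $0$ to $\infty$. Let $\lambda$ solve $R(\lambda)=R$.

If the first condition in (3) holds, then (5) gives
$$e^{\iota_{1/(2D)}(y+u,y)}=\frac{g_a(y)\phi_D(u-aD)}{g(y)f(y+u)}.$$
Taking expected logarithms shows that the second condition in (3) is exactly $\lambda=1/(2D)$.

**Step 2: regularity.** Take $\Lambda=\{\lambda\}$, $T=\mathbb R^p$ and $L=e^{\zeta p}$ for any fixed $\zeta>0$. We claim that $\delta$ is exponentially small. If $R=0$, then $\iota_\lambda=0$ and $\delta=0$ for large $p$.

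Otherwise, choose $0<\mu<\lambda$ with $\mathbb E_\mu\iota_\lambda>R-\zeta/2$, and choose $R'\in(R(\mu),R)$. In $p$ dimensions, let
$$E=\{(x,y):\iota_\lambda(x,y)\ge(R-\zeta/2)p,\ \ \iota_\mu(x,y)\le R'p\}.$$
By Chernoff's bound, $E^c$ has exponentially small probability under the density $\Pi(x)q(y)e^{\iota_\mu(x,y)}$. By Markov's inequality, for $x$ outside an exponentially small set under $\Pi$, the section $E_x$ has conditional probability at least $1/2$. For such $x$, we have $q(E_x)\ge e^{-R'p}/2$.

The probability that no node lies in $E_x$ is then at most $\exp(-me^{-R'p}/2)$. The nearest node maximizes $\iota_\lambda(x,\cdot)$ among the nodes, so the claim follows.

**Step 3: rigidity.** In one dimension, put
$$\rho(y,y')=\int(W_{\lambda,y}W_{\lambda,y'})^{1/2}\le1,\qquad h=f/z_\lambda.$$
Suppose that $\rho=1$ on a set of positive $g\otimes g$ measure. For such a pair, $W_{\lambda,y}=W_{\lambda,y'}$. By (5), $t=y-y'$ then satisfies $h(\cdot+t)=c_th$ almost everywhere, for some $c_t>0$.

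The numbers $t$ with this property form an additive group containing a set of positive Lebesgue measure. By Steinhaus's theorem, the group is $\mathbb R$. The map $t\mapsto c_t$ is multiplicative. It is also continuous, as one sees by integrating the locally integrable function $h$ against translates of a smooth bump. Thus $c_t=e^{at}$ for some $a$, and $h(x)\propto e^{ax}$ almost everywhere.

For $\lambda=0$, this contradicts the integrability of $f$. For $\lambda>0$, it says that $(f,g,R)$ is matched. In the unmatched case, dominated convergence therefore provides an integer $k\ge1$ with
$$\iint\rho(y,y')^k\,g(y)g(y')\,dy\,dy'\le e^{-2R-4}.$$

**Step 4: proof of (i).** Take $\tau=e^{-p/k}$, and let $A$ be one of the sets in the definition of $\sigma$. The Cauchy–Schwarz and Hölder inequalities give
$$\tau^2q(A)^2\le\Big\|\int_AW_{\lambda,y}^{1/2}\,q(dy)\Big\|_2^2=\iint_{A\times A}\prod_{t=1}^p\rho(y_t,y_t')\,q(dy)q(dy')\le q(A)^{2-2/k}e^{-(2R+4)p/k}.$$
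Hence $\sigma\le e^{-(R+1)p}$. Lemma 2 with $\zeta=1/(2k)$ yields
$$\mathbb EJ\le2\delta+e^{-p/(2k)+o(p)}+e^{-p/2+o(p)}.$$

For the segment relaxation, let $Y,Y'\sim g$ be independent. For every $t>0$, the probability that two nodes are within $1/2$ is at most $m^2e^{t/4}\{\mathbb Ee^{-t(Y-Y')^2}\}^p$. This is exponentially small for a large fixed $t$.

**Step 5: proof of (ii).** We apply Lemma 1 with tilt vector $(a,\ldots,a)$. There $\iota(Y+U,Y)$ is a sum of $p$ independent, identically distributed, nondegenerate terms of mean $R$. Likewise, $\log b(Y)$ is a sum of terms of mean $\mathrm{KL}(g_a\|g)$. This mean is less than $R$, since $H(f)>\frac12\log(2\pi eD)$. Both kinds of terms have finite exponential moments.

Fix $B=e^{R''p}$ with $\mathrm{KL}(g_a\|g)<R''<R$. For small $\zeta>0$, let
$$\mathcal G=\{(y,u):R+\zeta<\iota(y+u,y)/p<R+2\zeta,\ \ b(y)\le B,\ \ 1\le\|u\|\le p\}.$$
By Cramér's theorem, the first condition has probability at least $e^{-\{I(\zeta)+o(1)\}p}$, where $I(\zeta)\to0$ as $\zeta\to0$. The failure probabilities of the other two conditions, and the ratio $B/m$, are exponentially small at rates independent of $\zeta$. Lemma 1 with $s=3\zeta p$ gives
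$$\mathbb EJ\ge\exp[-\{3\zeta+2I(\zeta)+o(1)\}p].$$
Letting $\zeta\to0$ proves (ii) for the translation.

For the segment relaxation, let $x=\beta^i+u$ be the endpoint of a jump counted in Lemma 1. Consider $x'=\beta^i+\xi^*u/\|u\|$ with $\|u\|-1/p\le\xi^*\le\|u\|$. Then $x'\in V_i$ by convexity, and $(\xi^*/\|u\|)^{p-1}\ge1/e$.

In $p$ dimensions, Jensen's inequality and concavity in $\lambda$ give
$$\|\nabla\psi_\lambda\|^2\le4\lambda^2\,\partial_\lambda\psi_\lambda\le4\lambda\psi_\lambda.$$
Thus $\psi_\lambda^{1/2}$ is $\lambda^{1/2}$-Lipschitz. Since $\psi_\lambda(x)=\iota(x,\beta^i)+\lambda\|u\|^2=O(p^2)$ and $\|x'-x\|\le1/p$, we get $\Pi(x')\ge c\,\Pi(x)$ for a constant $c>0$. Both segment lengths are at most $2p$. Integrating (2) over these $\xi^*$ shows that the jump rate is at least a constant times $p^{-2}$ times the rate counted in Lemma 1. ∎

### A.4 Proof of Theorem 4

Put $\epsilon=m^{-2/p}$, so that $\epsilon\to0$ and $\epsilon\ge p^{-1/2}$. It suffices to prove the bounds for small fixed $\gamma$, with $1\pm O(\gamma)$ in the exponents. The constants in $O(\gamma)$ are absolute, and $p$ is taken large given $\gamma$.

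Let $G_\theta(r)=q\{\mathbb B(\theta,r)\}$. Suppose $|\|\theta\|^2/p-1|\le\gamma$ and $r\le\gamma p^{1/2}$. On the ball, $q=(2\pi e)^{-p/2}e^{O(\gamma)p}$, and the volume of the ball is $(2\pi er^2/p)^{p/2}e^{O(\log p)}$. Hence
$$G_\theta(r)^{2/p}=e^{O(\gamma)}r^2/p.\tag{8}$$

**Upper bound: regularity.** For such $\theta$, define $r_0$ by $G_\theta(r_0)=p/m$. Then $r_0^2=e^{O(\gamma)}\epsilon p$ by (8). Some node lies within $r_0$ of $\theta$, except with probability at most $e^{-p}$.

Define $\lambda_0$ by $2\lambda_0r_0=(\log G_\theta)'(r_0)$. Differentiating $G_\theta(r)=r^p\int_{\|x\|\le1}q(\theta+rx)\,dx$ gives
$$|2\lambda_0r_0^2-p|\le r_0(\|\theta\|+r_0)=o(p).$$
Thus $\lambda_0=e^{O(\gamma)}/(2\epsilon)$.

Marginals of log-concave functions are log-concave (Prékopa, 1973), so $G_\theta$ is log-concave. Consequently $G_\theta(r)\le G_\theta(r_0)e^{2\lambda_0r_0(r-r_0)}$, and
$$z_{\lambda_0}(\theta)=\int_0^\infty2\lambda_0re^{-\lambda_0r^2}G_\theta(r)\,dr\le\frac pm\,e^{-\lambda_0r_0^2}\int_0^\infty2\lambda_0re^{-\lambda_0(r-r_0)^2}dr=\frac{O(p^{3/2})}m\,e^{-\lambda_0r_0^2}.$$

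Round $\lambda_0$ up to a multiple $\lambda$ of $1/(\epsilon p)$. This does not increase $z_{\lambda_0}(\theta)$, and it changes $\lambda_0r_0^2$ by $O(1)$. So $e^{\iota_\lambda(\theta,y)}\ge m/p^2$ whenever $\|\theta-y\|\le r_0$.

We may therefore apply Lemma 2 with $L=p^2$, with $T=\{y:\|y\|^2\ge(1-2\gamma)p\}$, and with a set $\Lambda$ of $O(p)$ values, all of the form $e^{O(\gamma)}/(2\epsilon)$. Chi-square concentration gives $\delta\le e^{-c(\gamma)p}$.

**Upper bound: overlap.** For $\lambda\in\Lambda$, put $D=1/(2\lambda)$, $\kappa=D/(1+D)$ and $\tilde D=(\kappa+1/D)^{-1}$. Both $\kappa$ and $\tilde D$ equal $e^{O(\gamma)}\epsilon$. Since $z_\lambda\propto\phi_{1+D}$, equation (5) shows that $W_{\lambda,y}$ is the density of $\mathrm N(-\kappa\tilde Dy,\tilde DI)$. Hence
$$\int(nW_{\lambda,y})^{1/2}=(n^{1/2}*\phi_{\tilde D}^{1/2})(-\kappa\tilde Dy).$$

Apply (4) with $r=2$ and $1/s=1/2+1/k$. As $k\to\infty$, direct calculation gives
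$$A_s^{2k}\to4e^{-2},\qquad kA_{k'}^{2k}\to e,\qquad\|\phi_{\tilde D}^{1/2}\|_s^{2k/p}=2\pi\tilde D\,(1+2/k)^{k/2+1}.$$
It follows that
$$\int(n^{1/2}*\phi_{\tilde D}^{1/2})^k\le\big[\{1+o(1)\}\,8\pi\tilde D/k\big]^{p/2}.$$

Take $\tau=e^{-p/(2k)}$. On $T$ we have $q\le(2\pi e)^{-p/2}e^{\gamma p}$. Markov's inequality and a change of variables give
$$m\sigma\le\Big[\frac{4e^{2\gamma}\{1+o(1)\}}{k\,\epsilon\,\kappa^2\tilde D}\Big]^{p/2}=\Big\{\frac{4e^{O(\gamma)}}{k\epsilon^4}\Big\}^{p/2}.$$
Choose $k=4e^{C\gamma}\epsilon^{-4}$ with a large absolute constant $C$. Then $m\sigma\le e^{-\gamma p}$ and $\tau=\exp(-e^{-C\gamma}p\epsilon^4/8)$. Since $\epsilon\to0$, the exponentially small terms are negligible, and Lemma 2 gives $\mathbb EJ=O(p^4M^{1/2}\tau)$.

For the segment relaxation, two nodes are within $1/2$ with probability at most $m^2\{e/(4p)\}^{p/2}\le(e/4)^{p/2}$. This is also negligible.

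**Lower bound: the graph.** Let $\alpha\in(0,\pi/2)$ satisfy $\sin^2\alpha=(1+\gamma)\epsilon$. Let $C(y)$ be the set of $y'$ with $\lfloor\|y'\|^2\rfloor=\lfloor\|y\|^2\rfloor$ and angle at most $\alpha$ to $y$. Join $i$ and $j$ if $\beta^i\in C(\beta^j)$. Add the path $1,2,\ldots,m$ to make the graph connected.

Put $\omega(y)=q\{C(y)\}$, and note that $\omega(y')=\omega(y)$ for $y'\in C(y)$. A spherical cap of angle $\alpha$ has probability at least $p^{-1}\sin^p\alpha$. If $\|y\|^2=\{1+o(1)\}p$, the radial condition has probability $e^{-o(p)}$, so
$$m\omega(y)\ge(1+\gamma)^{p/2}e^{-o(p)}\ge1.\tag{9}$$

In each term of (7), write $y=\beta^j$, $y'=\beta^i$, $\theta=y+u$, $\theta'=y'+u$ and $r=\|u\|$. Keep only the part where $y'\in C(y)$, $G_\theta(r)\le1/(4m)$, and
$$m\omega(y)\ge1,\qquad\|y-y'\|^2>2,\qquad0\le\|\theta'\|^2-\|\theta\|^2\le1.\tag{10}$$
These conditions give $|2u^{\mathrm T}(y'-y)|\le2$. Therefore $y'\notin\mathbb B(\theta,r)$ and $y\notin\mathbb B(\theta',r)$. They also give $\Pi(\theta')\ge e^{-1/2}\Pi(\theta)$. Moreover $G_{\theta'}(r)\le G_\theta(r)$, since the Gaussian mass of a ball decreases as its center moves away from the origin.

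The remaining nodes thus miss both balls with probability at least $1/2$. Each of the two graph neighborhoods, including its center, has expected size at most $4+m\omega(y)\le5m\omega(y)$. By Markov's inequality, both have size at most $40m\omega(y)$ with probability at least $3/4$. So with probability at least $1/4$, the cell conditions hold and $P_{ji},P_{ij}\ge1/\{40m\omega(y)\}$.

Summing over pairs, $\mathbb EJ$ is at least an absolute constant times the probability of (10) in the following experiment. Draw $\theta\sim\Pi$. Draw $y$ from $q$ restricted to the ball around $\theta$ of mass $1/(4m)$. Draw $y'$ from $q$ restricted to $C(y)$.

**Lower bound: the offset.** In this experiment $\|\theta\|^2=p+O_P(p^{1/2})$, and $4mG_\theta(r)$ is uniform on $(0,1)$. Applying (8) with arbitrarily small tolerance gives $r^2=\{1+o_P(1)\}\epsilon p$. Hence $\|y\|^2=\{1+o_P(1)\}p$.

Given $\theta$ and $r$, the cosine $t$ between $u$ and $\theta$ has density proportional to $(1-t^2)^{(p-3)/2}e^{\|\theta\|rt}$. Its mode satisfies
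$$(p-3)t_0=\|\theta\|r(1-t_0^2),$$
so $t_0^2=\{1+o_P(1)\}\epsilon$. The negative log-density has second derivative at least $p-3$. Integration by parts then bounds the mean of $(t-t_0)^2$ by $1/(p-3)$. Therefore
$$u^{\mathrm T}y/r=\|\theta\|t-r=-rt_0^2+O_P(1).$$
Let $\chi$ be the cosine between $u$ and $y$. We conclude that, with probability at least $1/2$,
$$\|y\|^2=\{1+o(1)\}p,\qquad r^2=\{1+o(1)\}\epsilon p,\qquad|\chi|\le\{1+o(1)\}\epsilon^{3/2}+O(p^{-1/2}).$$
Fix such a pair $(\theta,y)$. The first condition of (10) holds by (9).

**Lower bound: the destination.** Write $y'=s(\cos\varphi\;y/\|y\|+\sin\varphi\;v)$. Here $v$ is uniform on the unit sphere of $y^\perp$ and independent of $(s,\varphi)$. The density of $\varphi$ increases on $[0,\alpha]$, so $\varphi\ge\alpha/2$ with probability at least $1/2$. In that case the second condition of (10) holds, because $\epsilon p\to\infty$.

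Let $v_1$ be the coordinate of $v$ along the component of $u$ orthogonal to $y$. Then
$$\|\theta'\|^2-\|\theta\|^2=s^2-\|y\|^2+2r\chi(s\cos\varphi-\|y\|)+2rs(1-\chi^2)^{1/2}\sin\varphi\;v_1.$$
The coefficient of $v_1$ is of order $\epsilon p$, while $|s^2-\|y\|^2|\le1$ and $2r|s-\|y\||\le1$. So the third condition of (10) holds for $v_1$ in an interval of length at least $1/p$. On this interval,
$$|v_1|\le\frac{|\chi|\tan(\alpha/2)}{(1-\chi^2)^{1/2}}+O\Big(\frac1{\epsilon p}\Big)\le\frac{(1+\gamma)\epsilon^2}2+O(p^{-1/2}).$$
For large $p$, the density of $v_1$ is at least $(1-v_1^2)^{(p-4)/2}$. Using $(a+b)^2\le(1+\gamma)a^2+(1+1/\gamma)b^2$, we find that the interval has probability at least
$$c_\gamma\,p^{-1}\exp[-\{1+O(\gamma)\}p\epsilon^4/8].$$
Since $\epsilon^4=m^{-8/p}$, the proof is complete. ∎

## References

Andricioaei, I., J. E. Straub, and A. F. Voter (2001). Smart darting Monte Carlo. *Journal of Chemical Physics* 114, 6994–7000.

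Beckner, W. (1975). Inequalities in Fourier analysis. *Annals of Mathematics* 102, 159–182.

Berger, T. (1971). *Rate Distortion Theory*. Prentice-Hall.

Brascamp, H. J. and E. H. Lieb (1976). Best constants in Young's inequality, its converse, and its generalization to more than three functions. *Advances in Mathematics* 20, 151–173.

Brown, A. and G. L. Jones (2022). Lower bounds on the rate of convergence for accept-reject-based Markov chains in Wasserstein and total variation distances. arXiv:2212.05955.

Carpenter, B. (2017). Ensemble methods are doomed to fail in high dimensions. *Statistical Modeling, Causal Inference, and Social Science* (blog), 15 March.

Dembo, A. and I. Kontoyiannis (2002). Source coding, large deviations, and approximate pattern matching. *IEEE Transactions on Information Theory* 48, 1590–1615.

Ding, F., S. He, D. E. Jones, and X.-L. Meng (2024). Channelling multimodality through a unimodalizing transport: Warp-U sampler and stochastic bridge sampling estimator. arXiv:2401.00667.

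Duan, L. L. and A. Bhattacharya (2024). Graph-accelerated Markov chain Monte Carlo using approximate samples. arXiv:2401.14186.

Fradelizi, M., M. Madiman, and L. Wang (2016). Optimal concentration of information content for log-concave densities. In *High Dimensional Probability VII*. arXiv:1508.04093.

Huijser, D., J. Goodman, and B. J. Brewer (2015). Properties of the affine invariant ensemble sampler's 'stretch move' in high dimensions. arXiv:1509.02230.

Kontoyiannis, I. and R. Zamir (2006). Mismatched codebooks and the role of entropy coding in lossy data compression. *IEEE Transactions on Information Theory* 52, 1922–1938.

Pozza, F. and G. Zanella (2024). On the fundamental limitations of multiproposal Markov chain Monte Carlo algorithms. arXiv:2410.23174.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum (Szeged)* 34, 335–343.

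Pronzato, L. and A. Zhigljavsky (2026). Optimal random quantisers for spherically symmetric distributions. arXiv:2610.11772.

Roberts, G. O., A. Gelman, and W. R. Gilks (1997). Weak convergence and optimal scaling of random walk Metropolis algorithms. *Annals of Applied Probability* 7, 110–120.

Roberts, G. O. and W. R. Gilks (1994). Convergence of adaptive direction sampling. *Journal of Multivariate Analysis* 49, 287–298.

ter Braak, C. J. F. (2006). A Markov chain Monte Carlo version of the genetic algorithm Differential Evolution: easy Bayesian computing for real parameter spaces. *Statistics and Computing* 16, 239–249.

Zamir, R. and K. Rose (2001). Natural type selection in adaptive lossy compression. *IEEE Transactions on Information Theory* 47, 99–111.
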